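# A Short Convergence Proof for Regularized Gaussian Belief Propagation with Nodes of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (GaBP) approximates the marginals of a multivariate Gaussian distribution by passing messages on a Markov graph (MG), and it may diverge when the graph has loops. Kamper et al. (2020) studied a regularized version, labeled sGaBP-m, in which a node may hold any number of variables. They proved that it converges to the exact marginal means whenever the regularization is large enough. Their proof combines computation trees, asymptotic expansions and an eigenvalue analysis of the update matrix. We give a short proof that uses none of these. We attach a discrepancy vector to each message and show, by adding two elementary inequalities, that the squared error of the means plus a weighted sum of squared discrepancies decreases. The argument covers every positive definite precision matrix and every assignment of variables to nodes. It also gives an explicit threshold: it suffices that the regularization exceed three times the largest row sum of the norms of the off-diagonal blocks.

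**Keywords:** belief propagation, Gaussian distributions, regularization, convergence, proximal point method

## 1. Introduction

This paper concerns the marginalization of a Gaussian vector with positive definite precision matrix $\mathbf S: k\times k$ and potential vector $\mathbf b: k\times 1$, whose variables are partitioned into clusters of sizes $d_1,\dots,d_p$. The marginal means of the clusters are the blocks of $\mathbf S^{-1}\mathbf b$.

GaBP returns the exact means if it converges (Weiss and Freeman, 2001). Convergence holds for walk-summable precision matrices (Malioutov et al., 2006), a condition that Kamper et al. (2019) extended to nodes of arbitrary size. For general $\mathbf S$ it can fail, even when the messages are damped (Watanabe, 2026, Section 8.7). Johnson et al. (2009) obtained a convergent double-loop method by running GaBP on a diagonally loaded matrix and feeding the resulting means back into the potential. They also proposed a damped single-loop version, whose convergence they stated without proof.

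Kamper et al. (2018) introduced the single-loop algorithm sGaBP, which penalizes each node for departing from its previous mean. Kamper et al. (2020) treated its extension to clusters, sGaBP-m. Their main theorem (Corollary 3 together with Theorem 1 of that paper) states that, for any $\mathbf S$ and any clusters, there is a $\lambda_0$ such that sGaBP-m converges to the exact means whenever the regularization parameter $\lambda$ exceeds $\lambda_0$.

Theirs is the only proof of this theorem known to us. It obtains convergence of the precisions from the walk-summability theory of Kamper et al. (2019), and expands their limits in $1/\lambda$ on computation trees. It then locates the eigenvalues of a $kp\times kp$ update matrix, and applies a lemma of Moallemi and Van Roy (2009) on time-varying recursions. A separate calculation identifies the limit.

We prove the theorem directly from the update equations, with

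$$
\lambda_0=3\max_i\sum_{j\ne i}\|\mathbf S_{ij}\|. \tag{1}
$$

An induction bounds the precisions, and one descent inequality then gives convergence and exactness of the means together. The inequality holds while the precisions are still changing, so no limiting recursion is needed. The threshold (1) also provides an explicit sufficient condition on $\lambda$, which Kamper et al. (2020) left for further research.

Several ingredients have precedents. Monotonicity of the precision updates is a standard device; see Ruozzi and Tatikonda (2013) and, for vector-valued nodes, Du et al. (2018). Moallemi and Van Roy (2007, Theorem 1 and Lemma 2) compare the gradient of a message with that of its edge factor at the exact solution, for diagonally dominant problems. Our discrepancy is the same difference, evaluated at the current means. It exhibits sGaBP-m as an inexact form of the outer loop of Johnson et al. (2009), which is a proximal point iteration (Rockafellar, 1976). Adding an error term to the objective to obtain a decreasing quantity is common in optimization, and Ding et al. (2025) use descent estimates for a different message-passing scheme. Our contribution is the recursion for the discrepancies in Lemma 1 and its use in Lemma 3.

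The paper is organized as follows:

1. Section 2. We state the algorithm and derive two identities that its iterates satisfy.
2. Section 3. We prove the main theorem, Theorem 2.
3. Section 4. We recover the eigenvalue asymptotics of Kamper et al. (2020) from the same identities.

The proof of the main theorem is complete at the end of Section 3. The appendices contain only the proofs of the two supplementary results, Theorems 1 and 3.

## 2. Preliminaries

This section fixes the notation and rewrites the updates in the form used later.

### 2.1. Terminology

Let $\mathbf S_{ij}:d_i\times d_j$ and $\mathbf b_i:d_i\times 1$ be the blocks of $\mathbf S$ and $\mathbf b$ determined by the clusters. The MG has one node per cluster, and the neighbors of node $i$ form the set $\mathcal N_i=\{j\ne i:\mathbf S_{ij}\ne\mathbf 0\}$. A sum over $(i,j)$ runs over all *ordered* pairs of neighbors.

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For symmetric matrices, $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite.

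### 2.2. Synchronous sGaBP-m

At iteration $n$, the message from $i$ to $j$ is proportional to $\exp[-\frac12\mathbf x_j'\mathbf Q_{ij}^{(n)}\mathbf x_j+\mathbf x_j'\mathbf v_{ij}^{(n)}]$, and node $i$ has posterior mean $\boldsymbol\mu_i^{(n)}$. Set

$$
\mathbf P_i^{(n)}=\lambda\mathbf I+\mathbf S_{ii}+\sum_{t\in\mathcal N_i}\mathbf Q_{ti}^{(n)},\qquad
\mathbf P_{ij}^{(n)}=\mathbf P_i^{(n)}-\mathbf Q_{ji}^{(n)},\qquad
\mathbf K_{ij}^{(n)}=\mathbf S_{ji}[\mathbf P_{ij}^{(n)}]^{-1}.
$$

Algorithm 1 of Kamper et al. (2020) performs the following updates for $n\ge0$, all $i$ and all $j\in\mathcal N_i$:

$$
\mathbf P_i^{(n)}\boldsymbol\mu_i^{(n)}=\lambda\boldsymbol\mu_i^{(n-1)}+\mathbf b_i+\sum_{t\in\mathcal N_i}\mathbf v_{ti}^{(n)}, \tag{2}
$$

$$
\mathbf Q_{ij}^{(n+1)}=-\mathbf K_{ij}^{(n)}\mathbf S_{ij}, \tag{3}
$$

$$
\mathbf v_{ij}^{(n+1)}=-\mathbf K_{ij}^{(n)}\Big[\lambda\boldsymbol\mu_i^{(n-1)}+\mathbf b_i+\sum_{t\in\mathcal N_i\setminus j}\mathbf v_{ti}^{(n)}\Big]. \tag{4}
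$$

It starts from $\mathbf Q_{ij}^{(0)}=\mathbf 0$, $\mathbf v_{ij}^{(0)}=\mathbf 0$ and $\boldsymbol\mu^{(-1)}=\mathbf b$. We keep $\mathbf Q_{ij}^{(0)}=\mathbf 0$ and allow any $\mathbf v_{ij}^{(0)}$ and $\boldsymbol\mu^{(-1)}$.

The *precision components* are $\mathbf Q_{ij}^{(n)}$, $[\mathbf P_i^{(n)}]^{-1}$ and $[\mathbf P_{ij}^{(n)}]^{-1}$. The *mean components* are $\mathbf v_{ij}^{(n)}$ and $\boldsymbol\mu_i^{(n)}$. We say that sGaBP-m *converges* if all of these are defined for every $n$ and have limits. The posterior precisions $\mathbf P_i^{(n)}-\lambda\mathbf I$ then converge too.

### 2.3. Message Discrepancies

**Definition 1 (Step, Residual and Discrepancy)** *For $n\ge0$, the step is $\boldsymbol\Delta^{(n)}=\boldsymbol\mu^{(n)}-\boldsymbol\mu^{(n-1)}$ and the residual is $\mathbf e^{(n)}=\mathbf S\boldsymbol\mu^{(n)}-\mathbf b$. The discrepancy of the message from $i$ to $j$ is*

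$$
\mathbf w_{ij}^{(n)}=\mathbf v_{ij}^{(n)}-\mathbf Q_{ij}^{(n)}\boldsymbol\mu_j^{(n)}+\mathbf S_{ji}\boldsymbol\mu_i^{(n)}. \tag{5}
$$

The discrepancy is the gradient in $\mathbf x_j$ of the log message minus that of the log edge factor $-\mathbf x_j'\mathbf S_{ji}\mathbf x_i$, both taken at the current means.

**Lemma 1** *Whenever the updates are defined, the following identities hold for $n\ge0$:*

$$
\lambda\boldsymbol\Delta_j^{(n)}+\mathbf e_j^{(n)}=\sum_{i\in\mathcal N_j}\mathbf w_{ij}^{(n)}, \tag{6}
$$

$$
\mathbf w_{ij}^{(n+1)}=\mathbf K_{ij}^{(n)}\mathbf w_{ji}^{(n)}+\mathbf S_{ji}\boldsymbol\Delta_i^{(n+1)}-\mathbf Q_{ij}^{(n+1)}\boldsymbol\Delta_j^{(n+1)}. \tag{7}
$$

**Proof** Equation (2) at node $j$ reads

$$
\lambda\boldsymbol\Delta_j^{(n)}+\mathbf S_{jj}\boldsymbol\mu_j^{(n)}-\mathbf b_j=\sum_{i\in\mathcal N_j}\big(\mathbf v_{ij}^{(n)}-\mathbf Q_{ij}^{(n)}\boldsymbol\mu_j^{(n)}\big).
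$$

Adding $\sum_{i\in\mathcal N_j}\mathbf S_{ji}\boldsymbol\mu_i^{(n)}$ to both sides gives (6). By (2) and (5), the bracket in (4) equals

$$
\mathbf P_i^{(n)}\boldsymbol\mu_i^{(n)}-\mathbf v_{ji}^{(n)}=\mathbf P_{ij}^{(n)}\boldsymbol\mu_i^{(n)}+\mathbf S_{ij}\boldsymbol\mu_j^{(n)}-\mathbf w_{ji}^{(n)}.
$$

Multiplying by $-\mathbf K_{ij}^{(n)}$ and using (3), we obtain

$$
\mathbf v_{ij}^{(n+1)}=-\mathbf S_{ji}\boldsymbol\mu_i^{(n)}+\mathbf Q_{ij}^{(n+1)}\boldsymbol\mu_j^{(n)}+\mathbf K_{ij}^{(n)}\mathbf w_{ji}^{(n)}. \tag{8}
$$

Substituting this into (5) at iteration $n+1$ gives (7). ■

If the discrepancies were zero, (6) would be the proximal step $(\mathbf S+\lambda\mathbf I)\boldsymbol\mu^{(n)}=\mathbf b+\lambda\boldsymbol\mu^{(n-1)}$, which reduces the error of the means. By (7), new discrepancy is created only when the means move. Section 3 shows that the reduction outweighs the new discrepancy.

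Lemma 1 also gives Theorem 1 of Kamper et al. (2020), which places no condition on $\lambda$. The proof is in Appendix A, and Section 3 does not use it.

**Theorem 1** *For any $\lambda$ at which sGaBP-m converges, the limit of $\boldsymbol\mu^{(n)}$ is $\mathbf S^{-1}\mathbf b$.*

## 3. Convergence of sGaBP-m

The proof has three parts:

- Section 3.1. The precision components are bounded and converge.
- Section 3.2. These bounds and Lemma 1 give a descent inequality.
- Section 3.3. Summing the inequality proves the theorem.

Throughout this section $\lambda>\lambda_0$, with $\lambda_0$ as in (1). For neighbors $i$ and $j$, set $c_{ij}=3\|\mathbf S_{ij}\|$. Then $\lambda>0$,

$$
c_{ij}=c_{ji}>0\qquad\text{and}\qquad\sum_{j\in\mathcal N_i}c_{ij}\le\lambda\quad\text{for all } i. \tag{9}
$$

### 3.1. Convergence of Precision Components

**Lemma 2** *The updates are defined for all $n\ge0$, with $\|\mathbf Q_{ij}^{(n)}\|\le c_{ij}/6$ and $\|\mathbf K_{ij}^{(n)}\|\le1/2$. Moreover, the precision components converge.*

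**Proof** Suppose that every $\mathbf Q_{ij}^{(n)}$ is symmetric with norm at most $c_{ij}/6$, as holds for $n=0$. Since $\mathbf S_{ii}\succeq\mathbf 0$, (9) gives

$$
\mathbf P_i^{(n)}\succeq\tfrac56\lambda\mathbf I\qquad\text{and}\qquad\mathbf P_{ij}^{(n)}\succeq\tfrac56\lambda\mathbf I. \tag{10}
$$

Hence $\|\mathbf K_{ij}^{(n)}\|\le\frac{c_{ij}}{3}\cdot\frac{6}{5\lambda}\le\frac12$. By (3), $\mathbf Q_{ij}^{(n+1)}=-\mathbf S_{ij}'[\mathbf P_{ij}^{(n)}]^{-1}\mathbf S_{ij}$ is symmetric with norm at most $c_{ij}/6$. This proves the bounds by induction.

Next, $\mathbf Q_{ij}^{(1)}\preceq\mathbf 0=\mathbf Q_{ij}^{(0)}$. If $\mathbf Q_{ij}^{(n)}\preceq\mathbf Q_{ij}^{(n-1)}$ for all $(i,j)$, then $\mathbf P_{ij}^{(n)}\preceq\mathbf P_{ij}^{(n-1)}$. Inversion reverses the order of positive definite matrices, so $\mathbf Q_{ij}^{(n+1)}\preceq\mathbf Q_{ij}^{(n)}$. Each sequence $\mathbf Q_{ij}^{(n)}$ is therefore decreasing and bounded, and so converges. By (10), the inverses of $\mathbf P_i^{(n)}$ and $\mathbf P_{ij}^{(n)}$ converge as well. ■

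### 3.2. A Descent Inequality for the Mean Components

Let $\boldsymbol\mu^*=\mathbf S^{-1}\mathbf b$, and define the nonnegative quantities

$$
F_n=(\boldsymbol\mu^{(n)}-\boldsymbol\mu^*)'\mathbf S(\boldsymbol\mu^{(n)}-\boldsymbol\mu^*),\qquad
W_n=\sum_{(i,j)}\frac{\|\mathbf w_{ij}^{(n)}\|^2}{c_{ij}}.
$$

**Lemma 3** *For all $n\ge1$,*

$$
F_n+W_n+\tfrac1\lambda\|\mathbf e^{(n)}\|^2\le F_{n-1}+W_{n-1}. \tag{11}
$$

**Proof** By (7) and Lemma 2,

$$
\|\mathbf w_{ij}^{(n)}\|\le\tfrac12\|\mathbf w_{ji}^{(n-1)}\|+\tfrac13c_{ij}\|\boldsymbol\Delta_i^{(n)}\|+\tfrac16c_{ij}\|\boldsymbol\Delta_j^{(n)}\|.
$$

Since $\frac12+\frac13+\frac16=1$, convexity of the square gives

$$
\frac{\|\mathbf w_{ij}^{(n)}\|^2}{c_{ij}}\le\frac{\|\mathbf w_{ji}^{(n-1)}\|^2}{2c_{ij}}+\frac{c_{ij}}3\|\boldsymbol\Delta_i^{(n)}\|^2+\frac{c_{ij}}6\|\boldsymbol\Delta_j^{(n)}\|^2.
$$

Summing over $(i,j)$ and using (9), we obtain

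$$
2W_n\le W_{n-1}+\lambda\|\boldsymbol\Delta^{(n)}\|^2. \tag{12}
$$

By (6), the Cauchy–Schwarz inequality and (9),

$$
\|\lambda\boldsymbol\Delta_j^{(n)}+\mathbf e_j^{(n)}\|^2\le\lambda\sum_{i\in\mathcal N_j}\frac{\|\mathbf w_{ij}^{(n)}\|^2}{c_{ij}}.
$$

Sum over $j$, divide by $\lambda$ and expand the square. Because $\mathbf e^{(n)}=\mathbf S(\boldsymbol\mu^{(n)}-\boldsymbol\mu^*)$, the cross term is

$$
2[\boldsymbol\Delta^{(n)}]'\mathbf e^{(n)}=F_n-F_{n-1}+[\boldsymbol\Delta^{(n)}]'\mathbf S\boldsymbol\Delta^{(n)}\ge F_n-F_{n-1}.
$$

Therefore

$$
\lambda\|\boldsymbol\Delta^{(n)}\|^2+F_n-F_{n-1}+\tfrac1\lambda\|\mathbf e^{(n)}\|^2\le W_n. \tag{13}
$$

Adding (12) and (13) gives (11). ■

### 3.3. Overall Convergence

**Theorem 2** *Let $\mathbf S$ be symmetric positive definite, let $\mathbf b$ be arbitrary, and let the variables be assigned to nodes in any way. If $\lambda>3\max_i\sum_{j\ne i}\|\mathbf S_{ij}\|$, then sGaBP-m converges and $\boldsymbol\mu^{(n)}\to\mathbf S^{-1}\mathbf b$.*

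**Proof** The precision components converge by Lemma 2. Summing (11) gives $\sum_{n\ge1}\|\mathbf e^{(n)}\|^2\le\lambda(F_0+W_0)$. Hence $\mathbf e^{(n)}\to\mathbf 0$, that is, $\boldsymbol\mu^{(n)}\to\mathbf S^{-1}\mathbf b$.

In particular, $\boldsymbol\Delta^{(n)}\to\mathbf 0$. The sequence $W_n$ is bounded by (11), and (12) gives $2\limsup W_n\le\limsup W_n$. Thus $W_n\to0$, and the $\mathbf v_{ij}^{(n)}$ converge by (5). ■

## 4. The Asymptotic Linear Update Matrix

On the way to their main theorem, Kamper et al. (2020, Theorem 3 and Corollary 2) determine the spectrum of the mean updates for large $\lambda$. Theorem 2 does not need this information, but Lemma 1 also provides it.

Hold the precision components at their limits. Equations (2) and (4) then define an affine map $(\mathbf v^{(n)},\boldsymbol\mu^{(n-1)})\mapsto(\mathbf v^{(n+1)},\boldsymbol\mu^{(n)})$, whose linear part we call $\mathbf L$. Kamper et al. (2020) also include messages between non-neighbors. These give zero rows of $\mathbf L$ and add only zero eigenvalues.

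**Theorem 3** *Let $\sigma_1,\dots,\sigma_k$ be the eigenvalues of $\mathbf S$. As $\lambda\to\infty$, the eigenvalues of $\mathbf L$, counted with multiplicity, are:*

1. *$1-\sigma_l/\lambda+\mathcal O(\lambda^{-2})$ for $l=1,\dots,k$;*
2. *$\tau/\lambda+\mathcal O(\lambda^{-2})$ for each unordered pair of neighbors $\{i,j\}$, where $\tau$ runs over the $\min(d_i,d_j)$ singular values of $\mathbf S_{ij}$, their negatives, and $|d_i-d_j|$ zeros.*

*In particular, the spectral radius of $\mathbf L$ is $1-\sigma_{\min}/\lambda+\mathcal O(\lambda^{-2})$.*

The proof, given in Appendix B, is a change of variables.

## 5. Conclusion and Further Research

Written in terms of message discrepancies, sGaBP-m is a proximal point iteration whose error is controlled by its own steps. This gave an elementary proof of the convergence theorem of Kamper et al. (2020), for arbitrary initial mean components and with an explicit threshold. The threshold involves only the off-diagonal blocks of $\mathbf S$, so it does not grow as $\mathbf S$ approaches singularity.

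The condition $\lambda>\lambda_0$ is sufficient but not necessary, and we have not optimized the constant 3. By Theorem 3, a very large $\lambda$ slows convergence, so smaller thresholds would be useful. It would also be of interest to extend Lemma 3 to the adaptive choice of $\lambda$ proposed by Kamper et al. (2020).

## Appendix A. Proof of Theorem 1

**Proof** We denote limits by dropping the superscript. The limits $\mathbf P_j$ and $\mathbf P_{ji}$ are invertible, since both the matrices and their inverses converge. The steps tend to zero, so (7) gives $\mathbf w_{ij}=\mathbf K_{ij}\mathbf w_{ji}=\mathbf K_{ij}\mathbf K_{ji}\mathbf w_{ij}$. By (3),

$$
\mathbf I-\mathbf K_{ij}\mathbf K_{ji}=\mathbf I+\mathbf Q_{ij}\mathbf P_{ji}^{-1}=\mathbf P_j\mathbf P_{ji}^{-1},
$$

which is invertible. Hence every $\mathbf w_{ij}$ is zero, and (6) gives $\mathbf S\boldsymbol\mu=\mathbf b$. ■

## Appendix B. Proof of Theorem 3

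**Proof** Set $\delta=1/\lambda$. Since $\mathbf L$ does not depend on $\mathbf b$, take $\mathbf b=\mathbf 0$. Using the limiting precision components, define linear maps by

$$
(\mathbf H\mathbf w)_j=\sum_{i\in\mathcal N_j}\mathbf w_{ij},\qquad
(\mathbf B\mathbf x)_{ij}=\mathbf S_{ji}\mathbf x_i-\mathbf Q_{ij}\mathbf x_j,
$$

$$
(\mathbf K\mathbf w)_{ij}=\mathbf K_{ij}\mathbf w_{ji},\qquad
(\mathbf M\mathbf w)_{ij}=\mathbf S_{ji}\mathbf w_{ji}.
$$

Lemma 2 bounds $\mathbf Q_{ij}$ independently of $\lambda$. Hence $\mathbf B=\mathcal O(1)$, $\mathbf P_{ij}=\lambda\mathbf I+\mathcal O(1)$ and $\mathbf K=\delta\mathbf M+\mathcal O(\delta^2)$.

Let $\mathbf L$ map $(\mathbf v,\mathbf x)$ to $(\mathbf v^+,\mathbf x^+)$, and put $\boldsymbol\Delta=\mathbf x^+-\mathbf x$. We make the invertible change of variables

$$
\mathbf u=\mathbf v+\mathbf B\mathbf x,\qquad \mathbf y=\mathbf x+\delta\mathbf H\mathbf u,
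$$

and define $\mathbf u^+,\mathbf y^+$ from $(\mathbf v^+,\mathbf x^+)$ in the same way. The discrepancy (5) is $\mathbf v+\mathbf B\mathbf x^+=\mathbf u+\mathbf B\boldsymbol\Delta$. The limiting precision components satisfy (3), so (6) and (8) apply and read

$$
(\lambda\mathbf I+\mathbf S-\mathbf H\mathbf B)\boldsymbol\Delta=\mathbf H\mathbf u-\mathbf S\mathbf x,\qquad
\mathbf u^+=\mathbf K(\mathbf u+\mathbf B\boldsymbol\Delta).
$$

Writing $\mathcal O(\delta^2)$ for a linear function of $(\mathbf y,\mathbf u)$ with norm of that order, we obtain in turn

$$
\boldsymbol\Delta=\delta(\mathbf H\mathbf u-\mathbf S\mathbf y)+\mathcal O(\delta^2),\qquad
\mathbf u^+=\delta\mathbf M\mathbf u+\mathcal O(\delta^2),
$$

$$
\mathbf y^+=\mathbf x+\boldsymbol\Delta+\delta\mathbf H\mathbf u^+=(\mathbf I-\delta\mathbf S)\mathbf y+\mathcal O(\delta^2).
$$

Thus $\mathbf L$ is similar to $\operatorname{diag}(\mathbf I-\delta\mathbf S,\ \delta\mathbf M)+\mathcal O(\delta^2)$. The matrix $\mathbf M$ is the direct sum, over unordered pairs of neighbors, of the symmetric matrices

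$$
\begin{bmatrix}\mathbf 0&\mathbf S_{ji}\\ \mathbf S_{ij}&\mathbf 0\end{bmatrix},
$$

whose eigenvalues are the numbers $\tau$ in the statement. After diagonalizing $\mathbf S$ and $\mathbf M$ orthogonally, we find that $\mathbf L$ is similar to a diagonal matrix with entries $1-\delta\sigma_l$ and $\delta\tau$, plus $\mathcal O(\delta^2)$.

Gershgorin's theorem states that the eigenvalues of a matrix $[a_{rs}]$ lie in the union of the discs $|z-a_{rr}|\le\sum_{s\ne r}|a_{rs}|$, and that each connected component of this union contains as many eigenvalues as discs (Horn and Johnson, 2013, Theorem 6.1.1). Here the number of discs is fixed and their radii are $\mathcal O(\delta^2)$, so every component has diameter $\mathcal O(\delta^2)$. This gives the stated eigenvalues, and the spectral radius follows. ■

## References

Kuangyu Ding, Marie Maros, and Gesualdo Scutari. A new decomposition paradigm for graph-structured nonlinear programs via message passing. arXiv:2512.24676, 2025.

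Jian Du, Shaodan Ma, Yik-Chung Wu, Soummya Kar, and José M. F. Moura. Convergence analysis of distributed inference with vector-valued Gaussian belief propagation. *Journal of Machine Learning Research*, 18(172):1–38, 2018.

Roger A. Horn and Charles R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

Jason K. Johnson, Danny Bickson, and Danny Dolev. Fixing convergence of Gaussian belief propagation. In *Proceedings IEEE International Symposium on Information Theory*, 2009. arXiv:0901.4192.

Francois Kamper, Johan A. du Preez, Sarel J. Steel, and Stephan Wagner. Regularized Gaussian belief propagation. *Statistics and Computing*, 28(3):653–672, 2018.

Francois Kamper, Sarel J. Steel, and Johan A. du Preez. On the convergence of Gaussian belief propagation with nodes of arbitrary size. *Journal of Machine Learning Research*, 20(165):1–37, 2019.

Francois Kamper, Sarel J. Steel, and Johan A. du Preez. Regularized Gaussian belief propagation with nodes of arbitrary size. *Journal of Machine Learning Research*, 21(101):1–42, 2020.

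Dmitry M. Malioutov, Jason K. Johnson, and Alan S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7:2031–2064, 2006.

Ciamac C. Moallemi and Benjamin Van Roy. Convergence of the min-sum algorithm for convex optimization. arXiv:0705.4253, 2007.

Ciamac C. Moallemi and Benjamin Van Roy. Convergence of min-sum message passing for quadratic optimization. *IEEE Transactions on Information Theory*, 55(5):2413–2423, 2009.

R. Tyrrell Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5):877–898, 1976.

Nicholas Ruozzi and Sekhar Tatikonda. Message-passing algorithms for quadratic minimization. *Journal of Machine Learning Research*, 14:2287–2314, 2013.

Yusuke Watanabe. Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381, 2026.

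Yair Weiss and William T. Freeman. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. *Neural Computation*, 13(10):2173–2200, 2001.
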